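# Step-Size Schedules Save Stochastic Gradient Descent Ascent One Factor of κ in Nonconvex-PŁ Games, and No More

Claude

*Autonomous unpublished manuscript*

## Abstract

What is the complexity of stochastic gradient descent ascent (SGDA) once its step sizes are unrestricted? For nonconvex-PŁ games with condition number $\kappa$, Ha (2026) proved that a fixed timescale ratio with nonincreasing steps has leading cost $\Theta(\kappa^4\ell\Delta\sigma^2\varepsilon^{-4})$, and left nonmonotone and signed schedules open. We prove a lower bound $\Omega(\kappa^3\ell\Delta\sigma^2\varepsilon^{-4})$ for every predetermined schedule, with steps of any sign and size and any varying ratio. It holds at every iterate. A positive cyclic schedule that reports the end of a random cycle matches it up to $\log^2\kappa$. We also extend the $\kappa^4$ bound for nonincreasing steps from the average to every iterate, so the gain cannot come from the output rule alone. The optimal exponent of $\kappa$ for SGDA is therefore three, and no schedule reaches the exponent two of Smoothed-AGDA.

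## 1 Introduction

In a nonconvex-PŁ (NC-PŁ) game, the inner problem satisfies a Polyak–Łojasiewicz inequality, and the goal is a stationary point of $\Phi(x)=\max_y f(x,y)$. With constant steps, SGDA reaches accuracy $\varepsilon$ in $O(\kappa^2\ell\Delta\varepsilon^{-2}+\kappa^4\ell\Delta\sigma^2\varepsilon^{-4})$ iterations. Smoothed-AGDA lowers the two powers of $\kappa$ to one and two (Yang et al., 2022).

Ha (2026) showed that the SGDA bound is tight under three restrictions: the timescale ratio is fixed, the steps are nonnegative and nonincreasing, and the output is a uniformly random iterate. These exclude warm restarts, long steps, negative steps, and inner loops of ascent steps. We therefore ask:

> *How fast is SGDA under the best possible step-size schedule?*

**Contributions.** We determine the leading term up to a factor $\log^2\kappa$.

(i) **Suboptimality under every schedule.** Every predetermined real schedule needs $\Omega(\kappa^3\ell\Delta\sigma^2\varepsilon^{-4})$ iterations.

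(ii) **A matching schedule.** Cyclic steps with ratio $\Theta(\kappa^2)$ attain leading cost $O(\kappa^3\log^2\kappa\cdot\ell\Delta\sigma^2\varepsilon^{-4})$.

(iii) **Separation from monotone steps.** Ha's bound holds at each iterate, in its full parameter range.

Sections 2–4 give the background and statements. Sections 5 and 6 describe the hard game and the cyclic analysis. The appendices contain the proofs.

## 2 Related work

**SGDA in NC-PŁ games.** Nouiehed et al. (2019) analyzed multi-step ascent, and Yang et al. (2022) analyzed the single-loop stochastic method. Mourrat (2026) found periodic orbits of the gradient descent ascent flow under PŁ conditions. The closest work is Ha (2026). Our Theorem 4.3 reuses its hard instances, while Theorems 4.1 and 4.2 do not depend on them.

**Lower bounds.** The best earlier stochastic bound we know for general methods is $\Omega(\kappa\ell\Delta\sigma^2\varepsilon^{-4})$, from strongly concave inner problems (Zhang et al., 2026; Zhou, 2026). Our hard game borrows three devices.

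- PŁ zero-chains originate with Yue et al. (2023). We use an unweighted form of the chain and perspective scaling of Pan and Li (2026), who proved a deterministic $\Omega(\kappa\ell\Delta\varepsilon^{-2})$ bound.
- Bernoulli masking is due to Arjevani et al. (2023). Masiha et al. (2026) applied it to PŁ minimization.
- Putting noise in a fresh coordinate at each step follows Drori and Shamir (2020) and Ha (2026).

What is new is a way to activate fresh chains under arbitrary signed steps, each hiding an outer gradient $\kappa$ times its amplitude.

**Step-size schedules.** Long steps accelerate convex minimization (Altschuler and Parrilo, 2023), and negative steps help in convex-concave games (Shugart and Altschuler, 2025). Our schedule combines warm restarts (Loshchilov and Hutter, 2017) with step decay, for which Wang et al. (2021) proposed nonuniform output weights. Its dyadic scales parallel the recursive regularization of Allen-Zhu (2018), although we add no regularizer. The analysis uses a gradient-flow estimate in the style of Brézis (1973). It treats $\nabla_xf$ as an approximate subgradient of $\Phi$, as Lin et al. (2020) do for concave inner problems.

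## 3 Problem setup

We use the class $\mathcal C(\ell,\kappa,\Delta,\sigma)$ of Ha (2026). It consists of the finite-dimensional unconstrained instances of $\min_x\max_yf(x,y)$ with the following properties.

**Assumption 3.1 (Smoothness).** Between $(x,y)$ and $(x',y')$, each of $\nabla_xf$ and $\nabla_yf$ changes by at most $\ell(\|x-x'\|+\|y-y'\|)$.

**Assumption 3.2 (NC-PŁ).** The inner maximum is attained. The gap $\delta(x,y):=\Phi(x)-f(x,y)$ satisfies $\frac12\|\nabla_yf\|^2\ge(\ell/\kappa)\delta$.

**Assumption 3.3 (Initialization).** We have $\Phi(x_0)-\inf\Phi\le\Delta$ and $\delta(x_0,y_0)\le c_{\rm init}\Delta$, where $c_{\rm init}\ge1$ is universal.

**Assumption 3.4 (Oracle).** The estimators $G_x,G_y$ are measurable and unbiased, have variance at most $\sigma^2$, and use fresh independent samples from a fixed distribution.

For every inner maximizer $y^\star$ at $x$, these assumptions give (Ha, 2026, Lemma B.2)
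$$\nabla\Phi(x)=\nabla_xf(x,y^\star),\qquad \|\nabla_xf-\nabla\Phi\|\le\kappa\|\nabla_yf\|,\qquad \operatorname{Lip}(\nabla\Phi)\le2\kappa\ell.\tag{3.1}$$
Also, $\Phi+\frac\ell2\|\cdot\|^2$ is a supremum of convex functions, so $\Phi$ is $\ell$-weakly convex.

**SGDA with a schedule.** Given predetermined real numbers $\alpha_t,\beta_t$, SGDA generates $x_0,\dots,x_{T-1}$ by
$$x_{t+1}=x_t-\alpha_tG_x(x_t,y_t;\xi_t^x),\qquad y_{t+1}=y_t+\beta_tG_y(x_t',y_t;\xi_t^y).$$
Here $x_t'=x_t$ in the simultaneous order and $x_t'=x_{t+1}$ in the alternating order. All our results hold for both. We write $A_t=\sum_{j<t}\alpha_j$.

Let $\mathcal S_{\rm all}$ contain all schedules. Let $\mathcal S_{\rm mono}$ contain those with $\beta_0\ge\beta_1\ge\dots\ge0$ and a *fixed ratio*, meaning $\beta_t=\rho\alpha_t$ for some $\rho\ge1$.

**Minimax complexity.** The output is $x_t$ with a predetermined probability $p_t$. Define
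$$\mathcal R_T(\mathcal S)=\inf_{(\alpha,\beta)\in\mathcal S,\ p}\ \sup_{\mathcal C(\ell,\kappa,\Delta,\sigma)}\ \sum_{t<T}p_t\,\mathbb E\|\nabla\Phi(x_t)\|^2,\qquad N_\varepsilon(\mathcal S)=\inf\{T:\mathcal R_T(\mathcal S)\le\varepsilon^2\}.$$
Ha's main theorem concerns $\mathcal S_{\rm mono}$ with $p_t=1/T$.

Throughout, $c,C>0$ are universal constants that may change between lines, and $\kappa\ge\kappa_0$ for a large universal $\kappa_0$.

## 4 Main results

Our main theorem places no condition on the schedule.

**Theorem 4.1 (A lower bound for every schedule).** *For all $\ell,\Delta,\sigma>0$, $T\ge1$ and every schedule in $\mathcal S_{\rm all}$, some instance in $\mathcal C(\ell,\kappa,\Delta,\sigma)$ has*
$$\min_{t<T}\mathbb E\|\nabla\Phi(x_t)\|^2\ge c\min\Big\{\ell\Delta,\ \kappa\sigma^2,\ \sqrt{\kappa^3\ell\Delta\sigma^2/T}\Big\}.$$

The matching schedule repeats a cycle of stages $j=0,\dots,J$, where $J=\lfloor\log_2\kappa\rfloor$. Given an integer $n\ge1$, stage $j$ makes $n_j$ updates with
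$$n_j=n+\lceil8\Lambda\kappa^22^{-j}\rceil,\qquad \alpha=\frac{2^{-j}}{\ell n_j},\qquad \beta=\Lambda\kappa^2\alpha.\tag{4.1}$$

**Theorem 4.2 (An upper bound for cyclic steps).** *There is a universal $\Lambda$ with the following property. Run $K$ cycles of (4.1) on any instance in $\mathcal C(\ell,\kappa,\Delta,\sigma)$, and let $\hat x$ be the final iterate of a uniformly random cycle. Then*
$$\mathbb E\|\nabla\Phi(\hat x)\|^2\le C\Big(\frac{\ell\Delta}K+\frac{\kappa^3\sigma^2\log\kappa}n\Big).$$
*For $\varepsilon^2\le\ell\Delta$, this is at most $\varepsilon^2$ after $O(\kappa^2\ell\Delta\varepsilon^{-2}+\kappa^3\log^2\kappa\cdot\ell\Delta\sigma^2\varepsilon^{-4})$ updates.*

Theorem 4.2 changes both the steps and the output rule. The next theorem examines each change separately.

**Theorem 4.3 (Where the fourth power persists).** *Let $\ell,\Delta>0$, $\sigma\ge0$, $T\ge1$, and*
$$\mathcal E=\min\Big\{\ell\Delta,\ \max\Big\{\kappa^2\ell\Delta/T,\ \sqrt{\kappa^4\ell\Delta\sigma^2/T}\Big\}\Big\}.$$

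*(a) Every schedule in $\mathcal S_{\rm mono}$ has an instance with $\min_{t<T}\mathbb E\|\nabla\Phi(x_t)\|^2\ge c\mathcal E$.*

*(b) Every fixed-ratio schedule with $0\le\beta_t\le c/\ell$, monotone or not, has an instance with $\frac1T\sum_{t<T}\mathbb E\|\nabla\Phi(x_t)\|^2\ge c\mathcal E$.*

Part (a) implies Theorem 4.1 of Ha (2026) by averaging over $t$.

**The value of a schedule.** Let $\varepsilon^2\le c\min\{\ell\Delta,\kappa\sigma^2\}$. Our theorems and the constant-step upper bounds (Yang et al., 2022; Ha, 2026, Theorem A.1) give
$$c\,\frac{\kappa^3\ell\Delta\sigma^2}{\varepsilon^4}\le N_\varepsilon(\mathcal S_{\rm all})\le C\log^2\kappa\,\frac{\kappa^3\ell\Delta\sigma^2}{\varepsilon^4},\qquad N_\varepsilon(\mathcal S_{\rm mono})\asymp\frac{\kappa^4\ell\Delta\sigma^2}{\varepsilon^4}.$$
Nonmonotone steps thus save a factor of order at least $\kappa/\log^2\kappa$. Negative steps, long steps and varying ratios can save at most a further $O(\log^2\kappa)$.

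**Suboptimality of SGDA.** For small $\varepsilon$, Smoothed-AGDA with postprocessing costs $O(\kappa\ell\Delta\varepsilon^{-2}+\kappa^2\ell\Delta\sigma^2\varepsilon^{-4})$, provided that $\Phi(x_0)-\inf_x\{f(x,y_0)+\ell\|x-x_0\|^2\}\le c_{\rm init}\Delta$ (Ha, 2026, Proposition E.1). The instance in Theorem 4.1 meets this condition. The separation from Smoothed-AGDA therefore holds under every schedule.

## 5 The lower bound for arbitrary schedules

Fix the descent steps, an integer $m\ge m_0$, and $\sigma,\varepsilon>0$ such that
$$q:=\frac{\varepsilon^2}{m\sigma^2}\le\frac1{32}.\qquad\text{Set}\quad n=\lfloor c_1m^2/q\rfloor,\quad \bar p=54q/m.$$
We first choose the universal constant $c_1$ small, and then $m_0$ large. Eventually $m\asymp\kappa$.

One block of the game hides an outer gradient of order $\varepsilon$ for $n\asymp m^3\sigma^2/\varepsilon^2$ queries. We must keep supplying fresh blocks. When descent steps are large, their noise activates new blocks at no cost in initial gap. When they are small, they approximate a reversible flow, so an outer coordinate can record $A_t$ whatever the signs are. Such a coordinate activates a new block at cost $O(\varepsilon^2)$.

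### 5.1 A block that hides an outer gradient

Let $\psi(z)=\sin^2(\pi z/2)$ on $[0,1]$ and $S(z)=1+\sin z$ on $[-\pi/2,\pi/2]$. Extend both continuously to $\mathbb R$ by constants. Put $\theta_i\equiv1$ for $i\le m$ and $\theta_i=1+S$ for $i>m$.

For an amplitude $r$, an outer scalar $v$, and inner variables $(a,b)\in\mathbb R\times\mathbb R^{2m}$, define
$$F(r,v;a,b)=va-\frac{a^2}{2m}-\frac12\|b^-\|^2+r^2\sum_{i=1}^{2m}\theta_i\Big(\frac a{2mr}\Big)\psi\Big(\frac{b_{i-1}}r\Big)S\Big(\frac{b_i}r\Big).$$
Here $b_0:=r$ and $b_i^-=\max\{-b_i,0\}$. The last term is zero for $r\le0$. Let $\Phi_F(r,v)=\max_{a,b}F$. Let $\operatorname{pr}(b)$ be the last nonzero index of $b$, with $\operatorname{pr}(0)=0$.

**Lemma 5.1 (Properties of a block).**

*(i) The map $(\varrho,v,a,b)\mapsto F(\varrho/\sqrt m,v;a,b)$ has a $C$-Lipschitz gradient, and $|\partial_rF|\le Cm|r|$.*

*(ii) The inner maximum is attained, and $\Phi_F-F\le81m\|\nabla_{a,b}F\|^2$. For $r\ge0$, we have $\Phi_F(r,0)\le8mr^2$ and $\partial_v\Phi_F(r,0)\ge mr/2$.*

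*(iii) Let $r\ge0$. Then $\partial_{b_i}F=0$ for $i>\operatorname{pr}(b)+1$, and $|\partial_{b_i}F|\le3r$ for $i=\operatorname{pr}(b)+1$. If $v=a=0$ and $\operatorname{pr}(b)<m$, then $\partial_vF=\partial_aF=0$.*

### 5.2 Activating the blocks

**Epochs.** Set $t_0=0$. Let $t_{k+1}$ be the least $t\le T-1$ with $\sum_{t_k\le j<t}\alpha_j^2\ge q$. If there is none, set $t_{k+1}=T$ and stop. Epoch $k$ is $E_k=\{t_k,\dots,t_{k+1}-1\}$.

For $k\ge1$, let $j_k$ be the largest index with $Q_k:=\sum_{j_k\le j<t_k}\alpha_j^2\ge q$. Set $j_0=-1$ and $E_{-1}=\emptyset$. The window $W_k=\{j_k+1,\dots,t_{k+1}-1\}$ satisfies
$$E_k\subseteq W_k\subseteq E_{k-1}\cup E_k,\qquad \sum_{t:\ t,\,t+1\in W_k}\alpha_t^2<2q.\tag{5.1}$$
The inequality follows from the maximality of $j_k$ and the minimality of $t_{k+1}$.

**Gates.** Introduce an outer coordinate $s_j$ for each $j$ with $\alpha_j\ne0$. Set $\gamma_0\equiv1$ and, for $k\ge1$,
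$$\gamma_k(s)=\sum_{j_k\le j<t_k,\ \alpha_j\ne0}\frac{\alpha_j^2}{Q_k}\,\psi\Big(\frac{|s_j|}{|\alpha_j|\sigma}\Big).$$

**Switches.** Let $M_k=\lfloor|W_k|/n\rfloor$. For $1\le i\le M_k$, let $B_{k,i}$ be the $(in)$-th smallest of the numbers $A_t$, $t\in W_k$, counted with multiplicity. Put $B_{k,0}=-\infty$ and $B_{k,M_k+1}=\infty$. The sets $I_{k,i}=\{t\in W_k:B_{k,i}<A_t<B_{k,i+1}\}$ satisfy
$$|I_{k,i}|\le n,\qquad \textstyle\sum_kM_k\le2T/n.\tag{5.2}$$

Give each finite breakpoint an outer coordinate $w_{k,i}$, called a switch, and write $\vartheta_{k,i}=w_{k,i}/\varepsilon$. The function $U(\tau)=2\arctan e^\tau$ satisfies $U'=\sin U=\operatorname{sech}\tau$ and $U(-\tau)=\pi-U(\tau)$. Define
$$\chi(\vartheta)=\psi\Big(\frac{\vartheta-U(1)}{U(2)-U(1)}\Big),\qquad \phi_{k,i}=\chi(\vartheta_{k,i})\,\chi(\pi-\vartheta_{k,i+1})\quad(0\le i\le M_k).$$
Factors involving $\vartheta_{k,0}$ or $\vartheta_{k,M_k+1}$ are replaced by one. The vector of amplitudes in epoch $k$ is
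$$r_k=\frac\varepsilon m\,\gamma_k(s)\,\Pi(\phi_k),\qquad \Pi(\phi)=\big(1-\psi(\|\phi\|^2-2)\big)\phi.$$
The cutoff $\Pi$ is the identity when $\|\phi\|^2\le2$. It ensures $\|r_k\|^2\le3\varepsilon^2/m^2$ everywhere.

### 5.3 The game and its oracle

With $x=(s,w,v)$ and $y=(a,b)$, the game is
$$f(x;y)=\sum_k\Big[\varepsilon^2\sum_{i=1}^{M_k}\cos\vartheta_{k,i}+\sum_{i=0}^{M_k}F(r_{k,i},v_{k,i};a_{k,i},b_{k,i})\Big].\tag{5.3}$$

Let $j(x)$ be the least index with $s_j=0$. Let $e(x)$ be the unit vector in that coordinate, and let $k(x)$ be the epoch containing $j(x)$. If no such index exists, let $e(x)=0$ and let $k(x)$ be the last epoch.

- The outer oracle is $G_x=\nabla_xf+\sigma\xi^xe(x)$, where $\xi^x$ is a uniform sign.
- The inner oracle starts from $\nabla_yf$. In each block of epochs $k(x)$ and $k(x)+1$, it multiplies the derivative in $b_{\operatorname{pr}(b)+1}$, if that coordinate exists, by $\xi^y/\bar p$. Here $\xi^y\sim\operatorname{Bernoulli}(\bar p)$.

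**Lemma 5.2 (Admissibility).** *The game (5.3) has a $C_0$-Lipschitz gradient for a universal $C_0$. It satisfies inner PŁ with constant $1/(162m)$, and its oracle satisfies Assumption 3.4. Every $x_0$ with $s=v=0$ has*
$$\Phi(x_0)-\inf_xf(x;0)\le C\Big(\varepsilon^2+\frac{T\varepsilon^4}{m^3\sigma^2}\Big).$$

**Lemma 5.3 (No iterate is stationary).** *There is an $x_0$ with $s=v=0$ such that SGDA from $(x_0,0)$, with any ascent steps, satisfies*
$$\mathbb P\big(\|\nabla\Phi(x_t)\|\ge\varepsilon/4\big)\ge1-2^{-m}\qquad\text{for every }t<T.$$

## 6 The upper bound for cyclic schedules

Take $\ell=1$. Noise sustains an inner gap of order $\kappa\beta\sigma^2$. The usual analysis converts this gap into gradient bias, so it needs a gap below $\varepsilon^2/\kappa$ at all times.

We instead compare SGDA with the gradient flow of $\Phi$. Over flow time $\lambda$, a gap $\delta$ causes squared displacement $O(\lambda\delta)$. After comparable further time, this adds only $O(\delta/\lambda)$ to the squared gradient. Long stages therefore tolerate a large gap, and only the shortest stages need a gap near $\varepsilon^2/\kappa$.

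In both lemmas, $u(\cdot)$ solves $\dot u=-\nabla\Phi(u)$, and $h(t)=\nabla\Phi(u(t))$.

**Lemma 6.1 (Regularization by the flow).** *We have $\|h(t)\|\le e^{t-s}\|h(s)\|$ for $s\le t$. For any point $w$, put $d=\|u(0)-w\|$ and $g_w=\nabla\Phi(w)$. For $0<\lambda\le1$,*
$$\|h(\lambda)\|^2\le(1+C\lambda)\big(\|g_w\|^2+d^2/\lambda^2\big),\tag{6.1}$$
$$-C\big(\lambda\|g_w\|^2+d^2/\lambda\big)\le\Phi(u(\lambda))-\Phi(w)\le d^2/\lambda.\tag{6.2}$$

**Lemma 6.2 (One stage tracks the flow).** *Let $\Lambda\ge64$ and $1/\kappa\le\lambda\le1$. From any $(x_0,y_0)$, run $N$ updates with $\alpha=\lambda/N$ and $\beta=\Lambda\kappa^2\alpha\le1/8$. Let $u(0)=x_0$. Then, with $C$ independent of $\Lambda$,*
$$\mathbb E\Big[\|x_N-u(\lambda)\|^2+\frac{\delta(x_N,y_N)}\kappa\Big]\le\frac C{\Lambda\kappa}\big[\delta(x_0,y_0)+\Phi(x_0)-\Phi(u(\lambda))\big]+C\Lambda^2\lambda^2\,\frac{\kappa^3\sigma^2}N.$$

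The factor $1+C\lambda$ in (6.1) is essential. A fixed constant larger than one would compound over the $J$ stages into a power of $\kappa$.

## 7 Conclusion

When noise dominates, the best predetermined schedule gives SGDA complexity $\kappa^3\ell\Delta\sigma^2\varepsilon^{-4}$, up to $\log^2\kappa$. This lies strictly between monotone SGDA and Smoothed-AGDA.

We have not closed the logarithmic gap or settled the low-noise regime $\kappa\sigma^2\ll\varepsilon^2$. If the output must be uniform over all iterates, Theorem 4.1 still applies but Theorem 4.2 does not. For that criterion, the optimal exponent over unrestricted schedules remains between three and four.

## A Proofs of the main results

Multiplying the game and oracle by a positive constant, and dividing the steps by it, leaves the iterates and $\kappa$ unchanged. It multiplies $\ell$, $\Delta$, $\sigma$ and $\nabla\Phi$ by that constant. We may therefore give $\ell$ any convenient value.

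### A.1 Proof of Theorem 4.1

Take $\ell=C_0$ and $m=\lfloor\kappa/(162C_0)\rfloor$, so that $1/(162m)\ge\ell/\kappa$. Set
$$\varepsilon^2=c_2\min\big\{\Delta,\ m\sigma^2,\ \sqrt{m^3\Delta\sigma^2/T}\big\}.$$
For a small universal $c_2$ we have $q\le1/32$, and Lemma 5.2 gives $\Phi(x_0)-\inf_xf(x;0)\le\Delta$.

This quantity dominates both initial gaps, as well as the regularized gap in Section 4. The instance therefore lies in $\mathcal C(\ell,\kappa,\Delta,\sigma)$. Lemma 5.3 gives $\mathbb E\|\nabla\Phi(x_t)\|^2\ge\varepsilon^2/32$ for every $t$. ∎

### A.2 Proof of Theorem 4.2

Take $\ell=1$, and put $\lambda_j=2^{-j}$ and $\nu=\kappa^3\sigma^2/n$. Then $\lambda_{J+1}<1/\kappa\le\lambda_J$, and every stage meets the hypotheses of Lemma 6.2. All expectations are finite because gradients are Lipschitz and variances are bounded.

Consider one cycle. Let $(x^j,y^j)$ be the state at the start of stage $j$, and let $(x^{J+1},y^{J+1})$ be the final state. Let $w^{j+1}$ be the point reached by the flow from $x^j$ in time $\lambda_j$. For $1\le j\le J+1$, define
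$$Z_j=\mathbb E\big[\|x^j-w^j\|^2+\delta(x^j,y^j)/\kappa\big],\qquad H_j=\mathbb E\|\nabla\Phi(w^j)\|^2,\qquad P_j=H_j+2Z_j/\lambda_j^2.$$
Also let $D=\mathbb E[\delta(x^0,y^0)+\Phi(x^0)-\Phi(w^1)]\ge0$.

**The gradient at the end of the cycle.** Smoothness of $\Phi$ gives
$$\Phi(x^j)-\Phi(w^j)\le\|\nabla\Phi(w^j)\|^2/\kappa+2\kappa\|x^j-w^j\|^2.\tag{A.1}$$
For $1\le j\le J$, combine this with the lower bound in (6.2) and with $\lambda_j\ge1/\kappa$. We get $\mathbb E[\Phi(x^j)-\Phi(w^{j+1})]\le C(\lambda_jH_j+\kappa Z_j)$.

Insert this in Lemma 6.2, applied conditionally on $(x^j,y^j)$. For a sufficiently large universal $\Lambda$, fixed from now on,
$$Z_{j+1}\le\tfrac18\big(Z_j+\lambda_jH_j/\kappa\big)+C\lambda_j^2\nu.\tag{A.2}$$
By (6.1), $H_{j+1}\le(1+C\lambda_j)(H_j+Z_j/\lambda_j^2)$. Adding $8/\lambda_j^2$ times (A.2) yields
$$P_{j+1}\le\Big(1+C\lambda_j+\frac1{\kappa\lambda_j}\Big)P_j+C\nu.$$
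Both $\sum_j\lambda_j$ and $\sum_j1/(\kappa\lambda_j)$ are at most $2$, so the product of these factors is bounded.

In stage $0$ we have $\Phi(x^0)-\Phi(w^1)=\int_0^1\|h\|^2\ge e^{-2}\|h(1)\|^2$, so $H_1\le e^2D$. Lemma 6.2 gives $Z_1\le C(D/\kappa+\nu)$. Hence $P_j\le C(D+J\nu)$ for all $j$, and
$$\mathbb E\|\nabla\Phi(x^{J+1})\|^2\le2H_{J+1}+8\kappa^2Z_{J+1}\le4P_{J+1}\le C(D+J\nu).\tag{A.3}$$

**Descent over the cycle.** Let $V=\Phi+\delta$. The upper bound in (6.2), together with (A.1), gives
$$\mathbb E[V(x^{J+1},y^{J+1})-V(x^0,y^0)]\le-D+\sum_{j=1}^J\frac{Z_j}{\lambda_j}+\frac{H_{J+1}}\kappa+2\kappa Z_{J+1}.$$
The last two terms total at most $P_{J+1}/\kappa$. Dividing (A.2) by $\lambda_{j+1}$ gives
$$\frac{Z_{j+1}}{\lambda_{j+1}}\le\frac{Z_j}{4\lambda_j}+\frac{H_j}{4\kappa}+C\lambda_j\nu.$$
Summing, we obtain $\sum_jZ_j/\lambda_j\le C(J/\kappa)(D+J\nu)+C\nu$. For $\kappa\ge\kappa_0$, the expected change in $V$ is therefore at most $-D/2+CJ\nu$.

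Now sum over the $K$ cycles. We have $V\ge\inf\Phi$, and initially $V-\inf\Phi\le(1+c_{\rm init})\Delta$. The average of $D$ over cycles is thus at most $C(\Delta/K+J\nu)$, and (A.3) proves the bound.

A cycle has $O(\kappa^2+Jn)$ updates. Choosing $K=\lceil C\Delta/\varepsilon^2\rceil$ and $n=1+\lceil CJ\kappa^3\sigma^2/\varepsilon^2\rceil$ gives the complexity. ∎

### A.3 Proof of Theorem 4.3

Take $\ell=1$. We use four constructions from Ha (2026). Each concerns nonnegative steps with fixed ratio $\rho$, and the first three use exact gradients. The constants $c_{\rm low},\bar\beta,a_0>0$ are universal.

**(F1)** Let $\rho\le c_{\rm low}\kappa^2$, and let the ascent steps be nonincreasing or all at most $c$. Some instance has $\|\nabla\Phi(x_t)\|^2\ge c\Delta$ for all $t<T$. The first case is Ha's Theorem 6.3. The second is Ha's Lemma 6.1, which allows small steps in any order, rescaled as in the proof of that theorem.

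**(F2)** If $\beta_t>\bar\beta$ for all $t<m$, some instance has $\|\nabla\Phi(x_t)\|^2\ge c\Delta$ for $t\le m$. This is Ha's Lemma 6.2 after rescaling. The outer iterate does not move in that lemma, so the size of the descent steps is irrelevant.

**(F3)** For $t'\le t''$, some instance has $\|\nabla\Phi(x_t)\|^2\ge c\Delta\min\{1,1/(A_{t''}-A_{t'})\}$ for $t'\le t\le t''$. This is Ha's Lemma 5.3.

**(F4)** If $\rho\ge c_{\rm low}\kappa^2$, some instance with zero initial gaps has $\|\nabla\Phi(x_t)\|^2\ge c\kappa^5\sigma^2\sum_j\alpha_j^2$ for every $t$. The sum is over $j<t$ with $a_0/\kappa\le A_t-A_{j+1}<2a_0/\kappa$ and $\beta_j,\dots,\beta_{t-1}\le c\kappa$.

Fact (F4) is the pointwise estimate in the proof of Ha's Lemma 5.5, summed over components and calibrated as in Ha's Appendix A.1. Components with zero step are omitted. The estimate rests on Ha's Lemma 5.4, which does not require monotone steps.

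By (F1), we may assume $\rho\ge c_{\rm low}\kappa^2$ in both parts.

**Part (a).** Let $\varepsilon^2=c_3\mathcal E$ with $c_3<\min\{1,c_{\rm low}/\bar\beta\}$. Let $m$ count the steps $\beta_t>\bar\beta$. Form the direct sum of (F4) and the following three instances, each with budget $\Delta/3$:

- (F2), covering $t\le m$;
- (F3), covering all $t\ge m$ with $A_t-A_m\le1$;
- (F3), covering all $t$ with $A_{T-1}-A_t\le\Delta/\varepsilon^2$.

Only one summand is noisy, so the sum is admissible. The squared outer gradient is at least $c\varepsilon^2$ at every covered time.

At an uncovered time $t$, monotonicity gives
$$\frac\Delta{\varepsilon^2T}\le\alpha_t\le\frac{\bar\beta}{c_{\rm low}\kappa^2}.$$
This forces $\mathcal E>\kappa^2\Delta/T$, and hence $\varepsilon^4\le\kappa^4\Delta\sigma^2/T$.

Since $A_t-A_m>1$, the indices in (F4) satisfy $j\ge m$. Their steps sum to at least $a_0/\kappa-\bar\beta/\rho\ge a_0/(2\kappa)$, and each is at least $\alpha_t$. Therefore $\|\nabla\Phi(x_t)\|^2\ge c\kappa^4\sigma^2\alpha_t\ge c\varepsilon^2$.

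**Part (b).** Let $\bar A=A_{\lfloor T/2\rfloor}$, so $\bar A\le CT/\kappa^2$. By (F3), the average error can be made at least $c\Delta\min\{1,1/\bar A\}$. We may thus assume $\bar A>1$.

Group the iterates into cells by the value of $\lfloor A_t/\omega\rfloor$, where $\omega=a_0/(3\kappa)$. Let $n_l$ be the size of cell $l$. The cells with index at least $\lfloor\bar A/\omega\rfloor\ge5$ hold at least $T/2$ iterates. One of them, say cell $i$, therefore has $n_i\ge2^{-i}T$.

Every step is at most $\omega/2$, so the steps taken from each cell $l<i$ sum to at least $\omega/2$. Their squares sum to at least $\omega^2/(4n_l)$. By (F4), each iterate in cell $l+5$ has squared gradient at least $c\kappa^3\sigma^2/n_l$.

The $\lfloor i/5\rfloor$ ratios $n_{l+5}/n_l$ with $l=i-5,i-10,\dots$ have product at least $2^{-i}$. By the AM–GM inequality, their sum is at least $ci\ge c\kappa\bar A$. The average error on (F4) is thus at least $c\kappa^4\sigma^2\bar A/T$. The larger of this and $c\Delta/\bar A$ is at least $c\mathcal E$. ∎

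## B Proofs for the lower bound

### B.1 Proof of Lemma 5.1

**(i)** Each summand has the form $r^2\varphi(z/r)$ with $z=(a/(2m),b_{i-1},b_i)$. Here $\varphi$ is a product of bounded univariate functions whose derivatives are Lipschitz and compactly supported.

For $r>0$, the gradient of the summand in $(r,z)$ has norm at most $Cr$. Its second derivatives exist almost everywhere. They are combinations of $\varphi$, $\partial_k\varphi$ and $\partial_{kl}\varphi$, possibly multiplied by the ratios $z_k/r$ and $z_l/r$ of the differentiated coordinates. Compact support bounds all of them.

The extension by zero therefore has a $C$-Lipschitz gradient. Its first-order Taylor remainder at an increment $(\dot r,\dot a,\dot b)$ is at most $C(\dot r^2+\dot a^2/m^2+\dot b_{i-1}^2+\dot b_i^2)$ in absolute value. Summing over $i$ gives $C(m\dot r^2+\dot a^2+\|\dot b\|^2)$, which proves smoothness in $\varrho=\sqrt m\,r$. The remaining terms of $F$ have $C$-Lipschitz gradients. Summing the gradient bounds gives $|\partial_rF|\le Cm|r|$.

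**(ii)** The case $r\le0$ is immediate. By homogeneity, take $r=1$. Maximizing over $b$ gives
$$P(a)=va-\frac{a^2}{2m}+2m\Big(2+S\Big(\frac a{2m}\Big)\Big),$$
which is $1/(2m)$-strongly concave. At $v=0$ we have $P\le8m$ and $P'(m/2)=\cos\frac14-\frac12>0$. The maximizer, which equals $\partial_v\Phi_F(1,0)$, therefore exceeds $m/2$.

For the PŁ inequality, let $\Sigma=\sum_i(2-\psi(b_{i-1})S(b_i))\le4m$ and $\Gamma=\|\nabla_bF\|^2$. We have
$$\partial_{b_i}F=b_i^-+\theta_i\psi(b_{i-1})S'(b_i)+\theta_{i+1}\psi'(b_i)S(b_{i+1}),\tag{B.1}$$
where the last term is absent for $i=2m$. All terms are nonnegative, so $\|b^-\|^2\le\Gamma$. We claim $\Sigma\le16m\Gamma$.

- If some $b_i<1$, the first such index has $\partial_{b_i}F\ge b_i^-+S'(b_i)\ge\cos1>\frac12$. Thus $\Gamma\ge\frac14$.
- Otherwise, $2-\psi(b_{i-1})S(b_i)=2-S(b_i)\le S'(b_i)^2$ for every $i$. Thus $\Sigma\le\Gamma$.

It follows that
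$$P-F\le\tfrac12\Gamma+3\Sigma\le49m\Gamma,\qquad |P'-\partial_aF|^2\le\Big(\frac\Sigma{2m}\Big)^2\le\frac\Sigma m\le16\Gamma.$$
Strong concavity gives $\Phi_F-P\le m|P'|^2\le2m|\partial_aF|^2+32m\Gamma$. Adding the two gap bounds proves (ii).

**(iii)** The claims about $b$ follow from (B.1), homogeneity, and $\psi(0)=\psi'(0)=0$. If $\operatorname{pr}(b)<m$, every summand involving $a$ contains the factor $\psi(b_{i-1}/r)=0$. Hence $\partial_aF=v-a/m$. Finally, $\partial_vF=a$. ∎

### B.2 Proof of Lemma 5.2

**Smoothness.** Different epochs use disjoint coordinates, so it suffices to treat one. Put $R=\varepsilon/\sqrt m=\sigma\sqrt q$.

Since $Q_k\ge q$, the gate satisfies $0\le\gamma_k\le1$, $\|\nabla\gamma_k\|\le C/R$ and $\operatorname{Lip}(\nabla\gamma_k)\le C/R^2$. The Jacobian of $\vartheta_k\mapsto\phi_k$ is bidiagonal, so it is bounded and Lipschitz with constants independent of $M_k$. The Jacobian of $\Pi$ is also bounded and Lipschitz in every dimension.

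As $\varepsilon\ge R$, the map $\varrho=\sqrt m\,r_k=R\gamma_k\Pi(\phi_k)$ satisfies
$$\|\varrho\|\le\sqrt3R,\qquad \|D\varrho\|\le C,\qquad \operatorname{Lip}(D\varrho)\le C/R.$$
By Lemma 5.1(i), the sum of the blocks has a $C$-Lipschitz gradient in $(\varrho,v,a,b)$. Its $\varrho$-gradient has norm at most $C\|\varrho\|\le CR$. The chain rule gives a universal smoothness constant. The cosine terms add at most one.

**Inner PŁ.** For fixed $x$, the inner problem separates over blocks. Sum Lemma 5.1(ii) over them.

**Oracle.** Both estimators are measurable and unbiased, and $G_x$ has variance at most $\sigma^2$. By Lemma 5.1(iii), the variance of $G_y$ is at most $2\cdot9\cdot3\varepsilon^2/(m^2\bar p)=\sigma^2$.

**Initial gap.** Let $M=\sum_kM_k$. Since $F(r,v;0,0)\ge0$, we have $f(x;0)\ge-M\varepsilon^2$. At $s=0$ only epoch $0$ can have nonzero amplitudes, so $\Phi(x_0)\le M\varepsilon^2+24\varepsilon^2/m$. Now use (5.2) and $n\ge c_1m^3\sigma^2/(2\varepsilon^2)$. ∎

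### B.3 Proof of Lemma 5.3

**The gates.** We claim that at time $t$, $s_j=\pm\alpha_j\sigma$ for $j<t$ and $s_j=0$ for $j\ge t$. At such a point $\nabla_sf=0$, because $\psi'(0)=\psi'(1)=0$. If $\alpha_t\ne0$, then $j(x_t)=t$, so the noise changes only $s_t$. The claim follows by induction.

Consequently, $\gamma_k=0$ at times $t\le j_k$, and $\gamma_k=1$ at times $t\ge t_k$. The last step of every nonfinal epoch is nonzero, so $k(x_t)$ is the epoch containing $t$.

**Initializing the switches.** Fix $k$ and omit it from the block indices. For $t\le j_k$ the gate is zero, so each switch follows $\vartheta\mapsto\vartheta+\alpha_t\sin\vartheta$.

These maps are continuous and fix $0$ and $\pi$, whatever the steps are. The image of $[0,\pi]$ under their composition therefore contains $[0,\pi]$. We choose the initial value of $\vartheta_i$ so that it equals $U(A_t-B_i)$ at time $t=j_k+1$.

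**The switches record $A_t$.** We claim that on every sample path, for all $t\in W_k$ and $1\le i\le M_k$,
$$\vartheta_i=U(\tau_i)\quad\text{with}\quad|\tau_i-(A_t-B_i)|\le1.\tag{B.2}$$
Suppose (B.2) holds in $W_k$ up to time $t$. Then $\phi_i$ and its gradient vanish at time $t$ unless $t\in I_i$. The sets $I_i$ are disjoint, so $\|\phi\|\le1$ and $\Pi$ is locally the identity.

The coordinate $\vartheta_i$ enters only $\phi_{i-1}$ and $\phi_i$. Their $\vartheta_i$-derivatives vanish unless $|\tau_i|\le2$, in which case $\sin\vartheta_i\ge\operatorname{sech}2$. Moreover, $|\partial_rF|\le C\varepsilon$, and the $w_i$-derivatives of the amplitudes are at most $C/m$. For every value of $y$ we therefore have
$$\partial_{w_i}f(x_t;y)=-\varepsilon(1+\zeta)\sin\vartheta_i,\qquad |\zeta|\le C_1/m,\qquad \zeta=0\ \text{ unless }t\in I_{i-1}\cup I_i.\tag{B.3}$$
The universal constant $C_1$ does not depend on $c_1$. Take $m_0\ge20C_1$.

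If $t+1\in W_k$, the switch moves to $\vartheta_i+\alpha'\sin\vartheta_i$, where $\alpha'=(1+\zeta)\alpha_t$. By (5.1), $|\alpha'|\le\frac12$. For $|z|\le\frac12$,
$$|\sin(\vartheta_i+z\sin\vartheta_i)-\sin\vartheta_i|\le|z|\sin\vartheta_i.$$
The switch thus stays in $(0,\pi)$, and $\tau_i$ changes by
$$\int_0^{\alpha'}\frac{\sin\vartheta_i}{\sin(\vartheta_i+z\sin\vartheta_i)}\,dz.$$
The integrand is within $2|z|$ of one, so this change is within $\alpha'^2$ of $\alpha'$. By (5.1), (5.2) and Cauchy–Schwarz, the error accumulated since time $j_k+1$ is at most
$$\sum|\zeta\alpha_t|+4\sum\alpha_t^2\le\frac{C_1}m\sqrt{2n\cdot2q}+8q\le2C_1\sqrt{c_1}+\frac14\le1$$
for small $c_1$. This proves (B.2).

**The blocks stay unsolved.** In either update order, each $x_t$ is used in at most one inner query. Before time $t_{k+1}$, the amplitude of block $(k,i)$ is zero except at times in $I_i$. At those times the oracle masks this block, because $k(x_t)\in\{k-1,k\}$.

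By Lemma 5.1(iii), $\operatorname{pr}(b_{k,i})$ can increase only at these at most $n$ queries. It increases by at most one each time, and only if $\xi^y=1$. The set $I_i$ is deterministic, so the probability of $m$ or more successes is at most
$$\binom nm\bar p^{\,m}\le(en\bar p/m)^m\le(54ec_1)^m\le2^{-m}$$
for small $c_1$. Outside this event, Lemma 5.1(iii) keeps both $a_{k,i}$ and $v_{k,i}$ at zero by induction. In particular, $v_{k,i}=0$ throughout $E_k$.

**The outer gradient.** Fix $t\in E_k$, and choose $i$ with $B_i\le A_t\le B_{i+1}$. This choice is deterministic.

If some switch of epoch $k$ has $|\tau|\le2$, apply (B.3) at an inner maximizer. By (3.1),
$$\|\nabla\Phi(x_t)\|\ge0.95\,\varepsilon\operatorname{sech}2\ge\varepsilon/4.$$

Otherwise (B.2) forces $\tau_i>2$ and $\tau_{i+1}<-2$, for whichever of these switches exist. Then $r_{k,i}=\varepsilon/m$. Outside the event above we have $v_{k,i}=0$, and Lemma 5.1(ii) gives $\partial_{v_{k,i}}\Phi(x_t)\ge\varepsilon/2$. ∎

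## C Proofs for the upper bound

### C.1 Proof of Lemma 6.1

By weak convexity, the distance between two flow trajectories grows by at most a factor $e^t$ in time $t$. Apply this to $u$ and a small time shift of $u$ to obtain the first claim.

Weak convexity also gives $\frac d{dt}\frac12\|u-w\|^2\le\|u-w\|^2+\|g_w\|\|u-w\|$. Hence $\|u(t)-w\|\le R:=3(d+\lambda\|g_w\|)$ on $[0,\lambda]$. Define
$$L(t)=\tfrac12\|u-w+tg_w\|^2+t\big[\Phi(u)-\Phi(w)-\langle g_w,u-w\rangle\big].$$
Differentiation gives
$$\dot L=\big[\Phi(u)-\Phi(w)-\langle h,u-w\rangle\big]+t\big(\|g_w\|^2-\|h\|^2\big).$$
By weak convexity, the bracket is at most $R^2/2$, and $L(\lambda)\ge-\lambda R^2/2$. Integrating from $L(0)=d^2/2$, we obtain
$$\frac{\lambda^2}2e^{-2\lambda}\|h(\lambda)\|^2\le\int_0^\lambda t\|h\|^2\,dt\le\frac{\lambda^2\|g_w\|^2+d^2}2+\lambda R^2.$$
Since $R^2\le18(d^2+\lambda^2\|g_w\|^2)$, this proves (6.1).

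The lower bound in (6.2) follows from $\Phi(u(\lambda))-\Phi(w)\ge-\|g_w\|R-R^2/2$. For the upper bound, weak convexity and the decrease of $\Phi$ along the flow give
$$\frac d{dt}\Big[\frac{e^{-t}}2\|u-w\|^2\Big]\le e^{-t}\big[\Phi(w)-\Phi(u(\lambda))\big].$$
Integrate and use $1-e^{-\lambda}\ge\lambda/2$. ∎

### C.2 Proof of Lemma 6.2

Condition on the state $(x,y)$ before update $i$, and mark the next state by $+$. Write
$$g=\nabla_xf(x,y),\quad g_y=\nabla_yf(x,y),\quad u=u(i\alpha),\quad h=h(i\alpha),\quad z=x-u.$$
We use $\alpha\le1/(8\Lambda\kappa^2)$ throughout.

**The inner gap.** Let $s^2=\mathbb E\|x^+-x\|^2\le\alpha^2(\|g\|^2+\sigma^2)$. In both update orders,
$$\mathbb E\langle g_y,G_y\rangle\ge\tfrac34\|g_y\|^2-s^2,\qquad \mathbb E\|G_y\|^2\le2\|g_y\|^2+2s^2+\sigma^2.$$
The joint gradient of $f$ is $2$-Lipschitz. With (3.1) and $\beta\le1/8$, a Taylor bound gives
$$\mathbb E\delta^+\le\delta+\alpha\kappa\|g_y\|\|g\|-\tfrac\beta2\|g_y\|^2+(\kappa+2)s^2+\beta^2\sigma^2.$$
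Now use $\alpha\kappa\|g_y\|\|g\|\le\frac\beta4\|g_y\|^2+\frac\alpha\Lambda\|g\|^2$ and inner PŁ:
$$\mathbb E\delta^+\le\Big(1-\frac{\Lambda\kappa\alpha}2\Big)\delta+\frac{2\alpha}\Lambda\|g\|^2+2\beta^2\sigma^2.\tag{C.1}$$

**The distance to the flow.** For any vector $k$,
$$\Phi(u)+\langle h,k\rangle+\kappa\|k\|^2\ge f(u+k,y)\ge\Phi(x)-\delta+\langle g,k-z\rangle-\|k\|^2-\|z\|^2.$$
Insert $\Phi(x)\ge\Phi(u)+\langle h,z\rangle-\frac12\|z\|^2$ and choose $k=(g-h)/(4\kappa)$. This gives
$$\langle g-h,z\rangle\ge\frac{\|g-h\|^2}{8\kappa}-\delta-\frac32\|z\|^2.\tag{C.2}$$

For $t\in[i\alpha,(i+1)\alpha]$, Lemma 6.1 and (3.1) give
$$\|h(t)-h\|\le4\kappa\alpha\|h\|\le\|h\|/(2\Lambda\kappa).\tag{C.3}$$
Let $\bar h$ be the average of $h(t)$ over this interval, so that $z^+=z-\alpha(G_x-\bar h)$. Expanding the square gives
$$\mathbb E\|z^+\|^2\le(1+\alpha)\|z\|^2-2\alpha\langle g-h,z\rangle+2\alpha^2\|g-h\|^2+(\alpha+2\alpha^2)\|h-\bar h\|^2+\alpha^2\sigma^2.$$
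By (C.2) and (C.3),
$$\mathbb E\|z^+\|^2\le(1+4\alpha)\|z\|^2-\frac\alpha{8\kappa}\|g-h\|^2+2\alpha\delta+\frac\alpha{\Lambda\kappa}\|h\|^2+\alpha^2\sigma^2.\tag{C.4}$$

**Combining the two.** Let $\omega_i=6/\Lambda+i/N\le2$ and $W_i=\|z_i\|^2+\omega_i\delta_i/\kappa$. Add $\omega_{i+1}/\kappa$ times (C.1) to (C.4).

Since $1/(\kappa N)=\alpha/(\kappa\lambda)\le\alpha$, the coefficient of $\delta$ is at most
$$2\alpha+\frac{\omega_i}\kappa+\frac1{\kappa N}-3\alpha\le\frac{\omega_i}\kappa.$$
The term in $\|g\|^2$ is at most $\frac{8\alpha}{\Lambda\kappa}(\|g-h\|^2+\|h\|^2)$. Because $\Lambda\ge64$, the negative term in (C.4) absorbs its first part. Thus
$$\mathbb EW_{i+1}\le(1+4\alpha)W_i+\frac{9\alpha}{\Lambda\kappa}\|h(i\alpha)\|^2+5\Lambda^2\kappa^3\alpha^2\sigma^2.$$

By (C.3),
$$\sum_i\alpha\|h(i\alpha)\|^2\le4\int_0^\lambda\|h\|^2=4\big[\Phi(x_0)-\Phi(u(\lambda))\big].$$
Iterate the recursion, using $(1+4\alpha)^N\le e^4$, $W_0=6\delta_0/(\Lambda\kappa)$ and $\omega_N\ge1$. This proves the lemma. ∎
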